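\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The Minimax Complexity of Controllable Biased Oracles\\ at Every Order of Smoothness}
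\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many applications the stochastic gradient is biased, and a parameter $\eta$ lowers the bias at the price of more computation. We determine the minimax cost of finding an $\epsilon$-stationary point of a nonconvex function from such an oracle, up to logarithmic factors and a constant factor in $\epsilon$. The result covers every bias function, every positive noise level and every order $p$ of smoothness of the objective, with or without a convex regularizer. For each $\delta$ we find how many gradients must have bias at most $\delta$, and one algorithm meets all these lower bounds at once. Only about $\epsilon^{-(p+1)/p}$ gradients need full accuracy, which is the number of evaluations needed by methods that see exact derivatives up to order $p$. If bias $\delta$ costs $\delta^{-\gamma}$ and $p\ge3$, the optimal exponent of the bias-control cost without a regularizer is $\max\{\frac53,\ \frac43+\frac{2p\gamma}{3(p-1)},\ 1+\frac1p+\gamma\}$. For $p\ge4$ the middle term gives a regime in which gradients of intermediate accuracy dominate the cost. Finally, we attain the same rates with no knowledge of the bias function.
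\end{abstract}

\section{Introduction}
Stochastic gradient methods are usually analyzed under the premise that their gradient estimates are unbiased. Nested expectations, truncated simulations and discretized models break this premise. They typically leave the user a parameter that trades computation for bias.

Liu and Davanloo Tajbakhsh~\cite{LT} place such problems in one framework. They study
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\ \Psi(x)\triangleq f(x)+r(x),
\end{equation}
with $f$ smooth and $r$ convex. The function $f$ is accessed through an oracle $\nabla f^\eta_\xi(x)$ with bounded variance and bias at most $h_b(\eta)$. If call $k$ uses parameter $\eta_k$ and batch size $B_k$, they measure the sample complexity $\sum B_k$, the $\eta$-complexity $\sum\eta_k$ and the $\eta B$-complexity $\sum\eta_kB_k$.

Their best $\eta$-complexity is $\cO(h_b^{-1}(\epsilon)\epsilon^{-2})$: in the worst case, every iteration pays for bias $\epsilon$. They conjecture that such a small bias is not always needed. They also point out that specialized methods save work by updating earlier estimates, a device that the general model does not appear to offer. This paper answers the question behind both comments: \emph{how many gradients of each accuracy does it take to find a stationary point?}

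\subsection{Motivating examples}
We speak of a power law with exponent $\gamma>0$ when $h_b(\eta)\asymp\eta^{-1/\gamma}$, so that bias $\delta$ requires $\eta\asymp\delta^{-\gamma}$.

\begin{example}[Composition optimization]
Replacing an inner expectation by an average of $\eta$ samples gives $h_b(\eta)=\cO(\eta^{-1/2})$ under standard conditions~\cite{LT}. Here $\gamma=2$.
\end{example}

\begin{example}[Infinite-horizon Markov decision process]
With discount factor $\lambda<1$, stopping trajectories at time $\eta$ gives a policy gradient with $h_b(\eta)=\cO(\eta\lambda^\eta)$~\cite{LT}. Accuracy is then cheap, and the number of calls governs the $\eta$-complexity.
\end{example}

\begin{example}[Discretized models]
A scheme of order $s$ on a $k$-dimensional mesh with $\eta$ nodes typically has error $\cO(\eta^{-s/k})$. The exponent $\gamma=k/s$ ranges between and beyond the two previous cases.
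\end{example}

\subsection{Related works}

\subsubsection{Biased oracles}
A fixed bias is studied in~\cite{AS,SB}. For controllable bias, Hu et al.~\cite{Hu20} prove lower bounds for an oracle modeled on conditional stochastic optimization. Multilevel Monte Carlo methods~\cite{Hu24} reduce the cost when neighboring levels can be coupled with small variance, which we do not assume. Convex problems with priced accuracy are treated in~\cite{VG,PJ}, and Paing and Jacot~\cite{PJ} ask whether the gains of their method persist without convexity. Variable-precision matrix-vector products for convex quadratics are studied in~\cite{GSTT}.

\subsubsection{Higher-order smoothness}
Suppose that $f$ has Lipschitz derivatives up to order $p$. With exact derivatives up to that order, the optimal number of evaluations is $\Theta(\epsilon^{-1-1/p})$~\cite{BGMST,CDHS1}. With exact gradients and values, Carmon et al.~\cite{guilty} attain $\tilde\cO(\epsilon^{-7/4})$ for $p=2$ and $\tilde\cO(\epsilon^{-5/3})$ for $p\ge3$. Zhou~\cite{Zhou}, building on~\cite{CDHS2}, proves matching lower bounds for deterministic methods, and~\cite{Zhang} treats randomized methods for $p\ge3$. With constraints the exponent returns to $2$~\cite{barrier}. For unbiased noisy gradients, $\epsilon^{-7/2}$ is optimal when $p=2$~\cite{CM,Arj20}, and He~\cite{He} attains $\tilde\cO(\epsilon^{-3-1/p})$ by extrapolation.

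The closest trade-off is due to Adil et al.~\cite{ABSZ}. For $p=2$ they show that $\tilde\cO(\theta^{1/2}\epsilon^{-7/4})$ exact gradients suffice when full Hessian matrices with error $\theta$ are supplied. In our setting, all curvature information must be bought from the same biased gradient oracle, at a cost independent of $d$.

\subsection{Contributions}

\begin{table}[htb]
\centering\small
\renewcommand\arraystretch{1.4}
\caption{Exponents of $1/\epsilon$ for a power law with exponent $\gamma$ and a fixed noise level. The last four rows are minimax exponents.}\label{tab}
\begin{tabular}{llll}
\toprule
 & $\sum B_k$ & $\sum\eta_k$ & $\sum\eta_kB_k$\\
\midrule
AB-SG, ProxAB-SG~\cite{LT} & $4$ & $2+\gamma$ & $4+\gamma$\\
\midrule
$r=0$, $p=1$ & $4$ & $2+\gamma$ & $4+\gamma$\\
$r=0$, $p=2$ & $\frac72$ & $\max\{\frac74,\ \frac32+\gamma\}$ & $\frac72+\gamma$\\
$r=0$, $p\ge3$ & $3+\frac1p$ & $\max\{\frac53,\ \frac43+\frac{2p\gamma}{3(p-1)},\ 1+\frac1p+\gamma\}$ & $3+\frac1p+\gamma$\\
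convex $r$, $p\ge1$ & $3+\frac1p$ & $\max\{2,\ 1+\frac1p+\gamma\}$ & $3+\frac1p+\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{(i)} For every $p$ and every bias level $\delta$, we prove a lower bound on the number of calls, and of samples, that must have bias at most $\delta$. It holds for randomized algorithms, even if they reuse samples.

\textbf{(ii)} We give one algorithm that meets these bounds for all $\delta$ simultaneously, up to logarithms. It is therefore near-optimal for all three complexity measures and every $h_b$. Only $f$ has to be smooth; the bias and the samples may be discontinuous in $x$. The main tool is an accelerated linear solver that performs almost all of its matrix-vector products crudely.

\textbf{(iii)} We solve the same problem with a convex regularizer. The saving on accurate gradients survives, while acceleration is lost at every bias level.

\textbf{(iv)} We show that $h_b$, which the experiments of~\cite{LT} estimate by simulation, need not be known.

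\section{Preliminaries and notations}
\noindent\textbf{\emph{Notation.}}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. Positive constants $c,C$ depend only on $p$ unless stated otherwise, and may change from line to line. Set
\[
\bar p\triangleq\min\{p,3\},\quad \mu_0\triangleq\epsilon^{1-1/\bar p},\quad \ell\triangleq\lceil\log_2(1/\epsilon)\rceil,\quad h_b^{-1}(\delta)\triangleq\min\{\eta\in\mathbb N_+:h_b(\eta)\le\delta\}.
\]
The map $\cG(x,g)\triangleq x-\prox_r(x-g)$ is $1$-Lipschitz in $g$. A point $x\in\dom r$ is \emph{$\epsilon$-stationary} if $\|\cG(x,\nabla f(x))\|\le\epsilon$. For $r=0$ this means $\|\nabla f(x)\|\le\epsilon$.

\subsection{Assumptions}
The following two assumptions hold throughout.

\begin{assumption}\label{as:f}
The derivatives $\nabla f,\dots,\nabla^pf$ are $1$-Lipschitz on $\R^d$. The function $r$ is closed and convex, and $\Psi(0)-\inf\Psi\le\Delta<\infty$.
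\end{assumption}

\begin{assumption}\label{as:o}
There are $\sigma>0$ and a nonincreasing function $h_b\ge0$ tending to zero such that, for all $x\in\R^d$ and $\eta\in\mathbb N_+$,
\[
\|\E\nabla f^\eta_\xi(x)-\nabla f(x)\|\le h_b(\eta),\qquad \E\|\nabla f^\eta_\xi(x)-\E\nabla f^\eta_\xi(x)\|^2\le\sigma^2 .
\]
\end{assumption}

Other Lipschitz constants are handled by rescaling $\Psi$. The case $p=1$ is the basic setting of~\cite{LT}. We always take $0<\epsilon\le\bar\epsilon\triangleq\min\{\epsilon_p,\Delta\}$, where $\epsilon_p$ is a sufficiently small constant.

\subsection{Algorithms and costs}
In a \emph{call}, an algorithm chooses $x$, $\eta$ and $B$ seeds $\xi$, each fresh or previously used. It observes the $B$ vectors $\nabla f^\eta_\xi(x)$, called \emph{samples}. It may be randomized, and it knows $p,\Delta,\sigma,h_b,\epsilon$ and $r$. We require only that it takes at most $\bar B$ samples, whatever the answers, for some finite $\bar B$ independent of $d$.

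A call has price $\cost(\eta,B)=c_0(\eta)+c_1(\eta)B$, where $c_0,c_1\ge0$ are nondecreasing. This includes the prices $B$, $\eta$ and $\eta B$ and their positive combinations. The \emph{minimax cost} $\sC^*(\epsilon)$ is the infimum of the worst-case expected total price, over algorithms that return an $\epsilon$-stationary point with probability at least $3/4$ on every instance in every dimension.

Our results are expressed through the \emph{accuracy profile}
\begin{equation}\label{eq:N}
N_\epsilon(\delta)\triangleq\frac{\Delta}{\epsilon^2}\times
\begin{cases}
\min\big\{\delta^{1-1/p},\ (\mu_0\,\delta^{1-1/p})^{1/2}\big\}&\text{in the smooth regime ($r=0$)},\\[2pt]
\delta^{1-1/p}&\text{in the nonsmooth regime (general $r$)},
\end{cases}
\end{equation}
and the associated cost
\begin{equation}\label{eq:C}
\sC(\epsilon)\triangleq\sup_{\epsilon\le\delta\le1}N_\epsilon(\delta)\,\cost\big(h_b^{-1}(\delta),\,1+\sigma^2/\delta^2\big).
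\end{equation}
Both are nonincreasing in $\epsilon$, and $N_\epsilon(t\delta)\le tN_\epsilon(\delta)$ for $t\ge1$.

Our methods use the oracle only through \emph{requests}. A request of \emph{tolerance} $\delta$ at $x$ returns a vector $\sG(x,\delta)$. It is \emph{correct} if $\|\sG(x,\delta)-\nabla f(x)\|\le2\delta$. The following lemma is the classical selection rule of Nemirovski and Yudin~\cite{NY}.

\begin{lemma}\label{lem:req}
For $\zeta\in(0,1)$, one call with $\eta\ge h_b^{-1}(\delta)$ and $B=\lceil36\sigma^2/\delta^2\rceil\lceil8\log(1/\zeta)\rceil$ fresh seeds answers a request of tolerance $\delta$ correctly with probability at least $1-\zeta$.
\end{lemma}

In Lemmas~\ref{lem:diff} and~\ref{lem:track} and Theorems~\ref{thm:up} and~\ref{thm:prox}, all requests are assumed correct. The proofs are in the appendices.

\section{Smooth regime with biased stochastic oracle}
Here we take $r=0$. We first build two tools, then the algorithm, and then state the lower bound.

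\subsection{Tracking the gradient with coarse requests}
A gradient difference over a short segment can be read off a polynomial fitted to coarse gradients on a longer segment. Extrapolation is used for a similar purpose with unbiased oracles in~\cite{CM,He}.

\begin{lemma}\label{lem:diff}
Let $p\ge2$. There is a constant $K_p\ge4$ with the following property. For $\theta\in(0,1]$, at most $p$ requests of tolerance $(\theta/K_p)^{p/(p-1)}$ produce either of the estimates $\sD(x,y,\theta)$ and $\sH(x,v,\theta)$, where
\[
\|\sD(x,y,\theta)-(\nabla f(y)-\nabla f(x))\|\le\theta\|y-x\|,\qquad
\|\sH(x,v,\theta)-\nabla^2f(x)v\|\le\theta\|v\|.
\]
\end{lemma}

We call $\theta$ the \emph{accuracy} of the estimate. Next we arrange such differences on a hierarchy of reference points, as in nested variance reduction~\cite{ZXG}. Let $x_0,x_1,\dots$ be chosen adaptively with $\|x_{k+1}-x_k\|\le R$, where $\epsilon/4\le R\le\epsilon^{1/p}/2$. For $a\in(0,1]$ set
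\[
m=\Big\lfloor\log_2\frac{\epsilon^{1/p}}{2R}\Big\rfloor,\qquad k_j=\min\{j+1,m-j\},\qquad \theta^{(j)}=\frac{a\epsilon}{8k_j^2\,2^jR}\quad(0\le j<m).
\]
The \emph{tracker} is
\begin{equation}\label{eq:track}
g_k=\begin{cases}
\sG(x_k,a\epsilon/4)&\text{if $2^m$ divides $k$},\\
g_{k-2^j}+\sD(x_{k-2^j},x_k,\theta^{(j)})&\text{if $k/2^j$ is an odd integer and $j<m$}.
\end{cases}
\end{equation}
For $p=1$ we use it only with $R=\epsilon/2$, so that $m=0$.

\begin{lemma}\label{lem:track}
The tracker satisfies $\|g_k-\nabla f(x_k)\|\le a\epsilon$. Computing $g_0,\dots,g_K$ takes at most $p(K+1)$ requests, all with tolerance in $[c\epsilon,1]$. At most $C(1+\ell^2KR\,\epsilon^{-1}\delta^{1-1/p})$ of them have tolerance at most $\delta$. Here $c$ and $C$ depend on $p$ and $a$.
\end{lemma}

\subsection{Multiscale momentum for linear systems}
Let $A$ be symmetric with $\|A\|\le3$. Suppose we can obtain products $\sM(v,\theta)$ with $\|\sM(v,\theta)-Av\|\le\theta\|v\|$, where the errors may be adversarial. For $\mu\in(0,1]$ define
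\[
J=\Big\lceil\log_2\frac{12}{\sqrt\mu}\Big\rceil,\qquad \tau_j=2^{j-1},\qquad w_j=1-\frac j{2J},\qquad \nu=\frac1{512J}.
\]
Algorithm~\ref{alg:path} moves a particle against the force $a+ta'+Ay(t)$. It splits the time interval in two and passes the momentum of the first half to the second. Momentum gathered over a longer interval is measured more accurately and receives a slightly smaller weight. The decrease of the weights dissipates energy at every time scale, and this absorbs the errors made at that scale.

\begin{algorithm}[htb]
\caption{Multiscale momentum: $\mathrm{Path}_j(a,a')$, a piecewise linear path on $[0,\tau_j]$}\label{alg:path}
\begin{algorithmic}[1]
\STATE If $j=0$, return $y(t)=-t(\tau_0a+\tau_0^2a'/2)$
\STATE Set $\tau=\tau_{j-1}$, $\theta=\nu/\tau^2$ and $y^-=\mathrm{Path}_{j-1}(a,a')$
\STATE $v=-w_j\big[\tau a+\tau^2a'/2+\sM\big(\int_0^\tau y^-(t)\,dt,\ \theta\big)\big]$
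\STATE $y^+=\mathrm{Path}_{j-1}\big(a+\tau a'+\sM(y^-(\tau),\theta),\ a'+\sM(v,\theta)\big)$
\STATE Return $y$, where $y(t)=y^-(t)$ and $y(\tau+t)=y^-(\tau)+tv+y^+(t)$ for $t\in[0,\tau]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:path}
Let $z$ be the endpoint and $\bar y$ the time average of $\mathrm{Path}_J(-b,0)$. If $z^\top Az\ge\mu\|z\|^2$, then $\|A\bar y-b\|\le\|b\|/4$. In all cases, every product has accuracy in $[\nu\mu/36,1]$, and for each $\theta$ only $\cO(\sqrt{J\theta/\mu})$ products have accuracy at most $\theta$.
\end{lemma}

The matrix $A$ may be indefinite. If the solver fails, the single vector $z$ shows why.

\subsection{Multiscale biased Newton method}
Let $p\ge2$. The method follows the ``convex until proven guilty'' principle of~\cite{guilty}. It runs a regularized Newton iteration with a frozen Hessian. We show that either this iteration converges, or a subspace of dimension at most three contains a good descent step.

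For $k=1,2,3$, fix at most $20$ points in the unit ball of $\R^k$ at which interpolation by cubic polynomials is uniquely solvable. Let $\Gamma\ge1$ bound the three Lebesgue constants on these balls. Set
\[
\alpha=5\cdot10^{-8},\qquad\theta_0=\ell\mu_0,\qquad\mu=\Gamma\theta_0/\alpha,\qquad R=\epsilon/(4\mu).
\]
We take $\epsilon_p$ so small that $\mu\le1$ and $J\le\ell$. At a point $x$ with gradient estimate $g$, we use
\[
A=\nabla^2f(x)+2\mu I,\qquad \sM(v,\theta)=\sH(x,v,\theta)+2\mu v.
\]
For a subspace $V$ with $\dim V\le3$, the procedure $\mathrm{Search}(V)$ evaluates
\[
\hat m(v)=\big\langle g+\tfrac23\sD(x,x+v/2,\theta_0)+\tfrac16\sD(x,x+v,\theta_0),\ v\big\rangle
\]
at the interpolation points, placed in $V$ and scaled by $R$. It then minimizes the cubic interpolant over $\{v\in V:\|v\|\le R\}$. It \emph{succeeds} if the minimum is at most $-4\alpha\mu R^2$. It does not succeed on $V=\{0\}$.

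\begin{algorithm}[htb]
\caption{Multiscale biased Newton method (MB-N)}\label{alg:newton}
\begin{algorithmic}[1]
\REQUIRE $x_0=0$. Whenever Search succeeds with minimizer $v$, set $x_{k+1}=x_k+v$ and pass at once to the next $k$.
\FOR{$k=0,1,\dots$}
\STATE Set $x=x_k$ and get $g=g_k$ from \eqref{eq:track} with $a=\alpha/4$. Set $u_0=s_{-1}=0$, $b_0=-g$
\FOR{$i=0,\dots,\ell$}
\STATE Set $s=0$ and $\hat b=b_i$
\WHILE{$\|\hat b\|>8\theta_0\|s\|$}
\STATE Compute $z$ and $\bar y$ from $\mathrm{Path}_J(-\hat b,0)$, and run $\mathrm{Search}(\spn\{z\})$
\STATE Update $s\leftarrow s+\bar y$ and then $\hat b\leftarrow b_i-\sM(s,\theta_0)$
\ENDWHILE
\STATE Set $s_i=s$ and run $\mathrm{Search}(\spn\{u_i,s_{i-1},s_i\})$
\STATE Set $u_{i+1}=u_i+s_i$ and $b_{i+1}=b_i-\sD(x+u_i,x+u_{i+1},\theta_0)-2\mu s_i$
\ENDFOR
\STATE Return $x+u_\ell$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
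For $p\ge2$, Algorithm~\ref{alg:newton} returns an $\epsilon$-stationary point. All its tolerances lie in $[c\epsilon,1]$. For every $\delta$, at most $C\ell^3N_\epsilon(\delta)$ of its requests have tolerance at most $\delta$.
\end{theorem}

\subsection{Lower bound and minimax complexity}
A call is \emph{$\delta$-accurate} if its parameter satisfies $h_b(\eta)\le\delta$.

\begin{theorem}\label{thm:low}
Let $p\ge1$ and $C\epsilon\le\delta\le1$. For every algorithm there is an instance with $r=0$ on which, with probability at least $5/8$, one of the following occurs:
\begin{itemize}
\item[(a)] the output is not $\epsilon$-stationary;
\item[(b)] at least $cN_\epsilon(\delta)$ calls are $\delta$-accurate, and the $\delta$-accurate calls contain at least $cN_\epsilon(\delta)(1+\sigma^2/\delta^2)$ samples in total.
\end{itemize}
\end{theorem}

The hard function combines a version of the scalar potential of~\cite{CDHS2} with the block idea of Zhou~\cite{Zhou}. The noise follows the probabilistic zero-chain of~\cite{Arj23}. The new element is that progress must cross springs whose force saturates below $\delta$, while the nonconvex potential keeps its full strength. This separation produces both branches of \eqref{eq:N}.

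\begin{theorem}[Minimax cost]\label{thm:main}
For every $p\ge1$, every $h_b$, every $\sigma>0$ and every price,
\[
c\,\sC(C\epsilon)\ \le\ \sC^*(\epsilon)\ \le\ C\log^5(\Delta/\epsilon^2)\,\sC(c\epsilon).
\]
The algorithm behind the upper bound does not depend on the price. For failure probability $\zeta\le1/2$, the upper bound holds with $\Delta/(\zeta\epsilon^2)$ inside the logarithm.
\end{theorem}

\begin{corollary}\label{cor:exp}
For a power law and fixed $\Delta$ and $\sigma$, the three minimax complexities with $r=0$ have the exponents in Table~\ref{tab}, up to logarithmic factors.
\end{corollary}

\begin{remark}
Let $p\ge4$. The $\eta$-complexity has three regimes.
\begin{itemize}
\item If $\gamma\le\frac{p-1}{2p}$, it is $\tilde\Theta(\epsilon^{-5/3})$, as if exact gradients had unit price.
\item If $\gamma\ge\frac{p-1}{p}$, it is, up to logarithms, the price of $\epsilon^{-1-1/p}$ gradients with bias $\epsilon$.
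\item In between, it is dominated by $\epsilon^{-4/3}$ gradients with bias $\epsilon^{2p/(3p-3)}$. These are neither the most accurate nor the most frequent ones.
\end{itemize}
The intermediate regime does not occur for $p\le3$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:low} with $\delta=C\epsilon$ and with $\delta=1$ shows that any method that fixes $\eta$ in advance has $\eta$-complexity at least $c\,h_b^{-1}(C\epsilon)N_\epsilon(1)$. For every power law and every $p\ge2$, this is polynomially worse than the optimum. Varying the bias is thus necessary even in the worst case.
\end{remark}

\section{Nonsmooth regime with biased oracle of the smooth component}
We now allow any closed convex $r$, and $N_\epsilon$ denotes the second line of \eqref{eq:N}. As Assumption~\ref{as:o} permits, requests may lie outside $\dom r$. Here the tracker alone is enough.

\begin{algorithm}[htb]
\caption{Proximal multiscale biased gradient method (ProxMB-G)}\label{alg:prox}
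\begin{algorithmic}[1]
\REQUIRE $x_0=0$, $R=\epsilon/2$
\FOR{$k=0,1,\dots,\lfloor16\Delta/\epsilon^2\rfloor$}
\STATE Get $g_k$ from \eqref{eq:track} with $a=1/8$, and set $d_k=-\cG(x_k,g_k)$
\STATE If $\|d_k\|\le R$, return $x_k$. Otherwise set $x_{k+1}=x_k+Rd_k/\|d_k\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:prox}
For $p\ge1$, Algorithm~\ref{alg:prox} returns an $\epsilon$-stationary point. All its tolerances lie in $[c\epsilon,1]$. For every $\delta$, at most $C\ell^2N_\epsilon(\delta)$ of its requests have tolerance at most $\delta$.
\end{theorem}

\begin{theorem}\label{thm:proxlow}
Theorems~\ref{thm:low} and~\ref{thm:main} hold in the nonsmooth regime with the nonsmooth profile. In the lower bound, $r$ is the indicator of a cube known to the algorithm.
\end{theorem}

For power laws, the logarithms in the $\eta$-complexity can be removed except at one exponent.

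\begin{corollary}\label{cor:prox}
The last row of Table~\ref{tab} holds up to logarithmic factors. If $h_b(\eta)=\eta^{-1/\gamma}$ with $\gamma\ne1-1/p$, the minimax $\eta$-complexity in the nonsmooth regime is
\[
\Theta\big(\Delta\epsilon^{-2}+\Delta\epsilon^{-1-1/p-\gamma}\big),
\]
with constants depending on $p$ and $\gamma$. If $\gamma>1-1/p$, the same formula holds in the smooth regime.
\end{corollary}

\section{Unknown bias function}
The bounds on the number of requests do not involve $h_b$. We can therefore split a budget among the requests in advance, and give each request the largest $\eta$ that it can afford.

\begin{theorem}\label{thm:blind}
Consider either regime. Suppose that $\cost(1,1)\ge1$ and $\cost(\eta,1)\to\infty$. Given a budget $\sQ\ge2$ and $\zeta\in(0,1/2]$, there is an algorithm that knows neither $h_b$ nor $\epsilon$, spends at most $\sQ$, and has the following guarantee. For every $h_b$ and every $\epsilon\le\bar\epsilon$ such that
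\begin{equation}\label{eq:budget}
\sQ\ge C\log^6(\sQ/\zeta)\,\sC(c\epsilon),
\end{equation}
its output is $\epsilon$-stationary with probability at least $1-\zeta$.
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:proxlow}, knowing $h_b$ is worth at most a polylogarithmic factor in the budget and a constant factor in $\epsilon$. No parametric form of $h_b$ is assumed.

\section{Concluding remarks}
The cost of a controllable biased oracle is governed by the profile \eqref{eq:N}. In the smooth regime its ends are the complexities of exact $p$th-order methods and of exact first-order methods. One algorithm follows the whole profile, so there is no conflict among the three complexity measures and no need to know the bias function.

The lower bounds concern Assumption~\ref{as:o} alone. They do not cover the average Lipschitz and level-coupling assumptions under which~\cite{LT,Hu24} reduce the variance. We have not optimized the logarithmic factors, and the constants in Algorithm~\ref{alg:newton} are chosen to keep the proof short and are not practical.

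\appendix

\section{Proofs of the upper bound in the smooth regime}

\subsection{Requests and tracking}
\begin{proof}[Proof of Lemma~\ref{lem:req}]
Form $k=\lceil8\log(1/\zeta)\rceil$ block means, each of $\lceil36\sigma^2/\delta^2\rceil$ samples. Call a block mean good if it is within $\delta/3$ of $\E\nabla f^\eta_\xi(x)$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-k/8}\ge1-\zeta$.

On this event, some block mean is within $2\delta/3$ of more than half of the block means; return any such one. It is within $2\delta/3$ of a good mean, hence within $\delta$ of $\E\nabla f^\eta_\xi(x)$ and within $2\delta$ of $\nabla f(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $L_0,\dots,L_{p-1}$ be the Lagrange polynomials for the nodes $t_i=i/(p-1)$. Put $\lambda_p=\max_{[0,1]}\sum_i|L_i'|$, which is at least $1$ because $\sum_it_iL_i'=1$. Set $K_p=3\lambda_p+1$, $\rho=(\theta/K_p)^{1/(p-1)}$ and $\delta=\rho^p$.

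For a unit vector $u$, let $P$ be the Taylor polynomial of degree $p-1$ of $t\mapsto\nabla f(x+t\rho u)$ at $0$. Its error at $t\in[0,1]$ is at most $t^p\delta$. Let $\hat P=\sum_i\sG(x+t_i\rho u,\delta)L_i$. At each node $\|\hat P-P\|\le3\delta$, so $\|\hat P'-P'\|\le3\lambda_p\delta$ on $[0,1]$.

Take $u=v/\|v\|$ and $\sH=\|v\|\hat P'(0)/\rho$. The error is at most $3\lambda_p\rho^{p-1}\|v\|\le\theta\|v\|$.

For $\sD$, take $u=(y-x)/\|y-x\|$ and $t=\|y-x\|/\rho$. If $t\le1$, set $\sD=\hat P(t)-\hat P(0)$. The error is at most $3\lambda_p\delta t+t^p\delta\le K_p\delta t=\theta\|y-x\|$. If $t>1$, set $\sD=\sG(y,\delta)-\sG(x,\delta)$, with error at most $4\delta\le K_p\delta t$. If $v=0$ or $y=x$, return $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Each step of the recursion \eqref{eq:track} removes the lowest binary digit $1$ of $k$, so each $j<m$ contributes at most once to $g_k$. Since $\sum_jk_j^{-2}\le\pi^2/3<4$, the error is at most $a\epsilon/2+\sum_j\theta^{(j)}2^jR\le a\epsilon$.

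We have $\epsilon^{1/p}/4<2^mR\le\epsilon^{1/p}/2$, and $2^i/i^2\ge8/9$ for integers $i\ge1$. Hence $a\epsilon^{1-1/p}/5\le\theta^{(j)}\le1$, and all tolerances lie in $[c\epsilon,1]$.

Level $j$ is used at most $K2^{-j}$ times. If its tolerance is at most $\delta$, then $\theta^{(j)}\le K_p\delta^{1-1/p}$. As $m=\cO(\ell)$, this gives $2^{-j}\le C\ell^2R\epsilon^{-1}\delta^{1-1/p}$, and we sum the geometric series. The first case of \eqref{eq:track} occurs at most $1+4KR\epsilon^{-1/p}$ times. It counts only if $\delta\ge a\epsilon/4$, and then $\epsilon^{-1/p}\le C\epsilon^{-1}\delta^{1-1/p}$.
\end{proof}

\subsection{Multiscale momentum}
\begin{proof}[Proof of Lemma~\ref{lem:path}]
For $y=\mathrm{Path}_j(a,a')$, define the force $F(t)=a+ta'+Ay(t)$ and
\[
G=\int_0^{\tau_j}F\,dt,\qquad W=\int_0^{\tau_j}\ip{F,\dot y}\,dt,\qquad U=\frac{\max_t\|y(t)\|}{\tau_j}.
\]
Let $\kappa=1/(4J)$, so that $w_{j-1}-w_j=2\kappa$ and $\nu=\kappa/128$. We prove by induction on $j$ that, for all inputs $a,a'$,
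\begin{equation}\label{eq:energy}
W+\frac{w_j}2\|G\|^2\le-\kappa U^2 .
\end{equation}

For $j=0$ write $y(t)=tv$. Then $G=-v+Av/8$, $W=\ip{G,v}$ and $U=\|v\|$. Therefore $W+\frac12\|G\|^2=\frac12\|Av/8\|^2-\frac12\|v\|^2\le-\frac14U^2$.

For $j\ge1$, mark the quantities of the two recursive calls by $\pm$, each defined from its own inputs. Put
\[
S^2=\|G_-\|^2+\|G_+\|^2+U_-^2+U_+^2 .
\]
Let $e_0,e_1,e_2$ be the errors of the three products, in order of appearance. Since $\theta=\nu/\tau^2$,
\[
\|e_0\|\le\nu U_-,\qquad\|e_1\|\le\nu U_-/\tau,\qquad\|e_2\|\le\nu\|v\|/\tau^2 .
\]
Moreover $v=-w_j(G_-+e_0)$, so $\|v\|\le\|G_-\|+\nu S\le2S$.

On the second half, $F(\tau+t)=F_+(t)-e_1-te_2$. The vector $e_3=\tau e_1+\tau^2e_2/2$ has norm at most $2\nu S$, and
\[
G=G_-+G_+-e_3,\qquad W=W_-+W_++\ip{G_+-e_3,v}-\int_0^\tau\ip{e_1+te_2,\dot y^+}\,dt .
\]
Integration by parts bounds the absolute value of the last integral by $(\|e_1\|+2\tau\|e_2\|)\tau U_+\le5\nu S^2$. Also $|\ip{G_+,e_0}|\le\nu S^2$ and $|\ip{e_3,v}|\le4\nu S^2$. Hence
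\begin{align*}
W&\le W_-+W_+-w_j\ip{G_-,G_+}+10\nu S^2,\\
\tfrac{w_j}2\|G\|^2&\le\tfrac{w_j}2\big(\|G_-\|^2+\|G_+\|^2\big)+w_j\ip{G_-,G_+}+6\nu S^2 .
\end{align*}
Add these and apply \eqref{eq:energy} to both halves. This gives
\[
W+\tfrac{w_j}2\|G\|^2\le-\kappa S^2+16\nu S^2=-\tfrac78\kappa S^2.
\]
Finally $U\le\frac12(U_-+\|v\|+U_+)\le\frac12(\sqrt3+\nu)S$, so $U^2\le\frac78S^2$. This proves \eqref{eq:energy}.

At the root, $G=\tau_J(A\bar y-b)$ and $W=\frac12z^\top Az-\ip{b,z}$. If $z^\top Az\ge\mu\|z\|^2$, then $W\ge-\|b\|^2/(2\mu)$. Since $w_J=1/2$ and $6\le\tau_J\sqrt\mu\le12$, inequality \eqref{eq:energy} yields $\|A\bar y-b\|^2\le2\|b\|^2/(\mu\tau_J^2)\le\|b\|^2/16$.

Level $j$ makes $3\cdot2^{J-j}=\frac32\tau_J/\tau_{j-1}$ products of accuracy $\nu/\tau_{j-1}^2\in[\nu\mu/36,1]$. Summing over the levels with $\tau_{j-1}\ge\sqrt{\nu/\theta}$ gives at most $3\tau_J\sqrt{\theta/\nu}$ products.
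\end{proof}

\subsection{The MB-N method}
Fix an outer iteration. By Lemma~\ref{lem:track}, $\|g-\nabla f(x)\|\le\alpha\mu R$. Let $H=\nabla^2f(x)$. Let $\cT=\nabla^3f(x)$ if $p\ge3$, and $\cT=0$ if $p=2$. Define the model
\[
m(v)=\ip{g,v}+\tfrac12v^\top Hv+\tfrac16\cT[v,v,v].
\]
For $\|v\|\le R$ we have $\|\nabla^2f(x+v)-\nabla^2m(v)\|\le R^{\bar p-1}\le\theta_0\le\alpha\mu$. Hence, when $\|v\|,\|u\|,\|u+s\|\le R$,
\begin{gather}
|f(x+v)-f(x)-m(v)|\le2\alpha\mu R^2,\label{eq:model}\\
\|\sD(x+u,x+u+s,\theta_0)-Hs-\cT[u+s/2,s,\cdot]\|\le2\theta_0\|s\|.\label{eq:D}
\end{gather}
By \eqref{eq:D} with $u=0$, we get $|\hat m(v)-m(v)|\le\theta_0R^2$. The interpolant in Search is therefore within $\Gamma\theta_0R^2=\alpha\mu R^2$ of $m$ on its ball. If Search succeeds, its step decreases $f$ by at least $\alpha\mu R^2$, by \eqref{eq:model}. Otherwise
\[
m(v)\ge-5\alpha\mu R^2\quad\text{for all }v\in V\text{ with }\|v\|\le R,
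\]
and we call $V$ \emph{flat}.

For convex functions, Nesterov~\cite{Nes} controls the third derivative by the Hessian and a bound on the fourth derivative. The next lemma gets similar control from flatness. Write $\|v\|_A^2=v^\top Av$ and $E=\sqrt\mu R$.

\begin{lemma}\label{lem:flat}
If $V$ is flat, then for all $u,v,w\in V$,
\[
\|v\|_A^2\ge\mu\|v\|^2,\qquad|\ip{g,v}|\le\frac{E\|v\|_A}{1000},\qquad|\cT[u,v,w]|\le\frac{54}E\|u\|_A\|v\|_A\|w\|_A .
\]
\end{lemma}

\begin{proof}
Let $\beta=5\alpha=2000^{-2}$. For $\|v\|=R$ we have $v^\top Hv=m(v)+m(-v)\ge-2\beta\mu R^2$, which gives the first claim.

Now let $\|v\|_A=E$, so that $\|v\|\le R$. Write $m(tv)=a_1t+a_2t^2+a_3t^3$, where $a_2\le E^2/2$. Flatness at $\pm tv$ gives
\[
|a_1t+a_3t^3|\le(\beta+t^2/2)E^2\qquad(0\le t\le1).
\]
The choices $t=1$ and $t=1/2$ give $|a_1+a_3|\le E^2$ and $|4a_1+a_3|\le2E^2$, so $|a_3|\le2E^2$. The choice $t=\sqrt\beta$ then gives $|a_1|\le2\sqrt\beta E^2$, which is the second claim.

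By homogeneity, $|\cT[v,v,v]|\le12\|v\|_A^3/E$ on $V$. The polarization identity expresses $48\,\cT[u,v,w]$ as a signed sum of the eight diagonal values at $\pm u\pm v\pm w$. For vectors of unit $A$-norm this gives the bound $8\cdot27\cdot12/(48E)=54/E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Consider an outer iteration for as long as no Search has succeeded. All subspaces searched so far are then flat.

\emph{The while loop.} At each test, $\|\hat b-(b_i-As)\|\le\theta_0\|s\|$. When the body is entered, this error is below $\|\hat b\|/8$. Lemmas~\ref{lem:path} and~\ref{lem:flat} give $\|A\bar y-\hat b\|\le\|\hat b\|/4$. So the true residual $\|b_i-As\|$ is at least $\frac78\|\hat b\|$ before the round and at most $\frac38\|\hat b\|$ after it. In particular it is at least halved.

After $\ell$ rounds the residual would be at most $\epsilon\|b_i\|$. Then $\|s\|\ge\|b_i\|/6$ and $\|\hat b\|\le(6\epsilon+\theta_0)\|s\|\le7\theta_0\|s\|$. Thus the loop makes at most $\ell$ rounds, and on exit
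\begin{equation}\label{eq:solve}
\|As_i-b_i\|\le9\theta_0\|s_i\|.
\end{equation}

\emph{The Newton steps.} Let $V_i=\spn\{u_i,s_{i-1},s_i\}$. On a flat subspace, $\|\cdot\|_A$ is a norm and $\theta_0\|v\|\|w\|\le\alpha\|v\|_A\|w\|_A$. So \eqref{eq:solve} gives
\begin{equation}\label{eq:dual}
(1-9\alpha)\|s_i\|_A^2\le\ip{b_i,s_i}.
\end{equation}
We claim that $\|s_i\|_A\le2^{-i}E/500$. For $i=0$ this follows from \eqref{eq:dual} and Lemma~\ref{lem:flat}, since $b_0=-g$.

Suppose the claim holds up to $i$. The triangle inequality in $V_0,\dots,V_i$ shows that $u_i$, $u_{i+1}$ and $u_i+s_i/2$ have $A$-norm at most $E/250$. They lie in $V_i$, so their Euclidean norms are at most $R/250$. By \eqref{eq:D} and \eqref{eq:solve},
\[
\|b_{i+1}+\cT[u_i+s_i/2,s_i,\cdot]\|\le11\theta_0\|s_i\|.
\]
The vectors $u_i+s_i/2$, $s_i$ and $s_{i+1}$ all lie in $V_{i+1}$. By \eqref{eq:dual} and Lemma~\ref{lem:flat},
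\[
(1-9\alpha)\|s_{i+1}\|_A\le\big(\tfrac{54}{250}+11\alpha\big)\|s_i\|_A ,
\]
which proves the claim.

\emph{The output.} By \eqref{eq:solve}, $\|b_\ell\|\le4\|s_\ell\|\le\epsilon/100$. Also
\[
-b_\ell=g+\sum_{i<\ell}\sD(x+u_i,x+u_{i+1},\theta_0)+2\mu u_\ell,\qquad\sum_i\|s_i\|\le R/250.
\]
Since $\mu R=\epsilon/4$, it follows that
\[
\|\nabla f(x+u_\ell)\|\le\epsilon/100+\alpha\mu R+(\theta_0+2\mu)R/250\le\epsilon .
\]

\emph{Counting.} Each successful Search decreases $f$ by at least $\alpha\mu R^2$. So the number $K$ of steps is finite, with $KR\le C\Delta/\epsilon$ and $K+1\le C\ell\Delta\mu_0\epsilon^{-2}$. Fix $\delta\ge c\epsilon$ and put $\theta=K_p\delta^{1-1/p}$. By Lemma~\ref{lem:track}, the tracker makes at most
\[
C\ell^2\Delta\epsilon^{-2}\min\{\theta,\mu_0\}\le C\ell^2N_\epsilon(\delta)
\]
requests of tolerance at most $\delta$.

Apart from the tracker, an outer iteration makes $\cO(\ell^2)$ calls to $\mathrm{Path}_J$ and $\cO(\ell^2)$ further estimates of accuracy $\theta_0$. All the accuracies involved are at least $\mu_0$, because $J\le\ell$ implies $\nu\mu/36\ge\mu_0$. Their tolerances are therefore at least $c\epsilon$, and none is at most $\delta$ unless $\theta\ge\mu_0$. In that case Lemma~\ref{lem:path} bounds their total number by
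\[
C(K+1)\ell^2\sqrt{\theta/\mu_0}\le C\ell^3\Delta\epsilon^{-2}\sqrt{\theta\mu_0}\le C\ell^3N_\epsilon(\delta).\qedhere
\]
\end{proof}

\section{Proofs of the lower bound and the minimax cost}
The symbols introduced in this appendix are independent of those in Appendix~A.

\subsection{A chain of saturating springs}
Fix an odd $C^\infty$ function $\phi$ with $0\le\phi'\le1$, $\phi(t)=t$ on $[-1,1]$, and $\phi(t)=2$ for $t\ge3$. Write $\phi_\varrho(t)=\varrho\phi(t/\varrho)$. Given $\varrho,\varsigma\ge1$, define
\[
\psi(t)=\int_0^t\phi_\varrho,\qquad\upsilon=\phi_\varsigma^2\,(1-\phi_\varsigma),\qquad\Upsilon(z)=\int_z^1\upsilon .
\]
Let $n,T\in\mathbb N_+$. Let $a,b\in\R^{3n}$ equal $n^{-1/2}$ on the first $n$ and the last $n$ coordinates, respectively, and $0$ elsewhere. For $w=(y^1,z_1,\dots,y^T,z_T)$ with $y^i\in\R^{3n}$ and $z_i\in\R$, and with $z_0=1$, set
\[
F(w)=\sum_{i=1}^T\Big[\psi(z_{i-1}-\ip{a,y^i})+n^2\sum_{j=1}^{3n-1}\psi(y^i_j-y^i_{j+1})+\psi(\ip{b,y^i}-z_i)+\Upsilon(z_i)\Big].
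\]

\begin{lemma}\label{lem:chain}
Let $\epsilon_0=10^{-4}$.
\begin{itemize}
\item[(a)] $F\ge0$, $F(0)\le T$, $\nabla F$ is bounded, and $\|\nabla^{q+1}F\|\le C(\varsigma^{3-q}+n^2\varrho^{1-q})$ for $1\le q\le p$.
\item[(b)] If $\|\nabla F(w)\|\le\epsilon_0$, then $z_i>1/2$ for all $i$.
\item[(c)] There is $Z>0$, depending on $F$, with $\ip{\nabla F(w),w}\ge\|w\|/4$ whenever $\|w\|\ge Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\psi,\Upsilon\ge0$ and $F(0)=1/2+T/12$. Also $|\psi^{(q+1)}|\le C\varrho^{1-q}$ and $|\Upsilon^{(q+1)}|\le C\varsigma^{3-q}$ for $0\le q\le p$. Each of the four groups of terms is a separable function composed with an affine map whose linear part has norm at most $2$. The bounds follow.

(b) Consider block $i$ and drop the superscript. Define the forces
\[
\alpha_i=\psi'(z_{i-1}-\ip{a,y}),\qquad\beta_i=\psi'(\ip{b,y}-z_i),\qquad t_j=n^2\psi'(y_j-y_{j+1}),
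\]
with $t_0=t_{3n}=0$. Then $\partial F/\partial y_j=t_j-t_{j-1}-\alpha_ia_j+\beta_ib_j$. Every partial sum of these derivatives is at most $2\sqrt n\,\epsilon_0$ in absolute value. The full sum gives $|\alpha_i-\beta_i|\le2\epsilon_0$. With $\omega_j=\sum_{l\le j}(a_l-b_l)\in[0,\sqrt n]$, the partial sums then give $|t_j-\alpha_i\omega_j|\le4\sqrt n\,\epsilon_0$. Summation by parts shows that
\[
d_i\triangleq z_{i-1}-z_i=(z_{i-1}-\ip{a,y})+\sum_{j<3n}\omega_j(y_j-y_{j+1})+(\ip{b,y}-z_i).
\]
If $\psi'(t)<1$ then $t\le\psi'(t)$, and if $\psi'(t)>-1$ then $t\ge\psi'(t)$. Applying this to each term yields
\begin{equation}\label{eq:spring}
\alpha_i\le\tfrac12\ \Rightarrow\ d_i\le2\alpha_i+3\max\{\alpha_i,0\}+14\epsilon_0,\qquad
\alpha_i\ge0\ \Rightarrow\ d_i\ge2\alpha_i-14\epsilon_0 .
\end{equation}
With $\alpha_{T+1}=0$ we have $\partial F/\partial z_i=\alpha_{i+1}-\beta_i-\upsilon(z_i)$, so
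\begin{equation}\label{eq:force}
\alpha_{i+1}\ge\alpha_i+\upsilon(z_i)-3\epsilon_0 .
\end{equation}
Note that $\upsilon\ge0$ on $(-\infty,1]$, and $\upsilon\ge0.04$ on $(-\infty,-\frac14]\cup[\frac14,\frac12]$.

Suppose that $i$ is the first index with $z_i\le1/2$. Then $d_i>0$, so $\alpha_i\ge-7\epsilon_0$ by \eqref{eq:spring}. If $z_i\ge1/4$, then $\upsilon(z_i)\ge0.04$. If $z_i<1/4$, then $d_i>1/4$, and \eqref{eq:spring} gives $\alpha_i\ge0.04$. In both cases \eqref{eq:force} gives $\alpha_{i+1}\ge0.03$.

Assume that $\alpha_{i+1},\dots,\alpha_l\ge0.02$ for some $l$ with $i<l\le T$. By \eqref{eq:spring}, the sequence $z_i,\dots,z_l$ decreases by at least $0.025$ at each step. So at most $21$ of its terms lie in $(-\frac14,\frac14)$. By \eqref{eq:force} the force can decrease only at those terms, and hence $\alpha_{l+1}\ge0.03-63\epsilon_0\ge0.02$. By induction $\alpha_{T+1}\ge0.02$, a contradiction.

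(c) Put $\Sigma=\sum_i\big(|z_i|+|z_{i-1}-\ip{a,y^i}|+n^2\sum_j|y^i_j-y^i_{j+1}|\big)$. The functions $t\psi'(t)-|t|$ and $t\Upsilon'(t)-|t|$ are bounded below, and $\psi'$ is bounded. Hence $\ip{\nabla F(w),w}-\Sigma$ is bounded below. Moreover $\|y^i\|\le\sqrt3\,|\ip{a,y^i}|+\sqrt{3n}\sum_j|y^i_j-y^i_{j+1}|$, so $\|w\|\le3\Sigma+2$.
\end{proof}

Call the terms $n^2\psi(y^i_j-y^i_{j+1})$ with $n\le j<2n$ \emph{gates}. There are $M=nT$ of them. They cut the coordinates of $w$ into consecutive \emph{cells} $0,\dots,M$, and $z_T$ lies in cell $M$. Every other term of $F$ involves only one cell. Unless that is cell $0$, the term has zero gradient when its cell is zero. This gives the following property.
\begin{quote}
$(\ast)$ If $w$ vanishes beyond cell $m$, then $\nabla F(w)=P+Q$, where $P$ is supported on cells $0,\dots,m$, $Q$ is supported on cell $m+1$, and $\|Q\|\le2n^2\varrho$. If $m=M$, then $Q=0$.
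\end{quote}

\subsection{Proof of Theorem~\ref{thm:low}}
\emph{Step 1: embedding.} Following~\cite{CDHS1}, we compress large queries. Let $n'=(3n+1)T$, and let the columns of $U\in\R^{d\times n'}$ be distinct standard basis vectors. Define
\[
\Phi(v)=\phi_D(\|v\|)\frac v{\|v\|},\qquad\hat F(v)=F(U^\top\Phi(v))+\frac\lambda2\|v\|^2,
\]
with $\lambda=\min\{1/4,\epsilon_0/(2Z)\}$ and $D\ge(1+\sup\|\nabla F\|)/\lambda$. The map $\Phi$ is the identity for $\|v\|\le D$, and it satisfies $\|\Phi\|\le2D$ and $\|\nabla\Phi\|\le1$.

Along any line, the $j$th derivative of $\Phi$ is $\cO(D^{1-j})$ uniformly in $d$, since the line lies in a plane through the origin. Expand a derivative of $F(U^\top\Phi)$ by the chain rule. Every term containing a derivative of $\Phi$ of order at least two tends to zero uniformly as $D\to\infty$. So we may fix $D$, independently of $d$ and $U$, such that $\hat F$ obeys the bounds on $\nabla^{q+1}F$ in Lemma~\ref{lem:chain}(a), with a larger $C$. Also $\hat F(0)-\inf\hat F\le T$.

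Suppose that $\|\nabla\hat F(v)\|\le\epsilon_0/2$. Then $\|v\|\le D$ by the choice of $D$. With $w=U^\top v$ we get $\|\nabla F(w)+\lambda w\|\le\epsilon_0/2$. Lemma~\ref{lem:chain}(c) forces $\|w\|\le Z$, so $\|\nabla F(w)\|\le\epsilon_0$. By Lemma~\ref{lem:chain}(b),
\begin{equation}\label{eq:last}
\text{the last coordinate of }U^\top\Phi(v)\text{ exceeds }1/2 .
\end{equation}

\emph{Step 2: scaling.} Let $\varepsilon=2\epsilon/\epsilon_0$ and $e=C_1\varepsilon$, where $C_1\ge4$ is a large constant, and assume $e\le\delta\le1$. With $\theta=\delta^{1-1/p}$, set
\[
s=\max\Big\{e^{1/\bar p},\frac e\theta\Big\},\qquad n=\Big\lfloor\sqrt{\frac{\theta s}e}\Big\rfloor,\qquad\varrho=\frac{\delta^{1/p}}s,\qquad T=\Big\lfloor\frac\Delta{2\varepsilon s}\Big\rfloor .
\]
Let $\varsigma=1/s$ if $p\ge3$, and $\varsigma=1$ otherwise. We have $e/\theta\le s\le e^{1/p}\le\delta^{1/p}\le1$. Hence $n,\varrho,\varsigma\ge1$, and $T\ge1$ because $\epsilon\le\bar\epsilon$.

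Define $f(x)=\varepsilon s\hat F(x/s)$. Its initial gap is at most $\Delta$. If $x$ is $\epsilon$-stationary, then \eqref{eq:last} holds at $v=x/s$. For $1\le q\le p$, the Lipschitz constant of $\nabla^qf$ is at most
\[
C\varepsilon s^{-q}(\varsigma^{3-q}+n^2\varrho^{1-q})\le C\varepsilon s^{-\bar p}+\frac C{C_1}\delta^{1-q/p}\le\frac{2C}{C_1}\le1
\]
for large $C_1$. So Assumption~\ref{as:f} holds. Since $e/s=\min\{e^{1-1/\bar p},\theta\}$, we also have
\begin{equation}\label{eq:M}
2\varepsilon n^2\varrho\le\frac\delta2,\qquad M=nT\ge\frac\Delta{8\varepsilon e}\sqrt{\frac{\theta e}s}\ge cN_\epsilon(\delta).
\end{equation}

\emph{Step 3: the oracle.} Let $\bar B\ge1$ be the sample bound of the algorithm. A seed consists of independent bits $\xi_0,\dots,\xi_M$. The bit $\xi_0$ has mean $\pi_0=1/(16\bar B)$, and the others have mean $\pi_1=\min\{1,\delta^2/\sigma^2\}$. Let $\iota\in(0,1/4]$ be a threshold to be chosen.

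At a query $x$, put $v=x/s$ and $w=U^\top\Phi(v)$. Let $m$ be the last cell containing a coordinate of $w$ larger than $\iota$ in absolute value, or $m=0$ if there is none. Let $\bar w$ be $w$ with all later cells set to zero, and write $\nabla F(\bar w)=P+Q$ as in $(\ast)$. The oracle returns $\varepsilon\big[\nabla\Phi(v)^\top Ug+\lambda v\big]$, where
\[
g=P+\mathbf 1\{h_b(\eta)\le\delta\}\frac{\xi_{m+1}}{\pi_1}Q+\frac{\xi_0}{\pi_0}\big(\nabla F(w)-\nabla F(\bar w)\big).
\]
The middle term is absent if $m=M$.

For a $\delta$-accurate call this oracle is unbiased. For any other call, \eqref{eq:M} bounds its bias by $\delta/2<h_b(\eta)$. The middle term contributes variance at most $(1/\pi_1-1)\delta^2/4\le\sigma^2/4$. Since $\|w-\bar w\|\le\iota\sqrt{n'}$, we can fix $\iota$, independently of $d$, so that the last term contributes at most $\sigma^2/2$. So Assumption~\ref{as:o} holds.

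\emph{Step 4: progress.} Choose $U$ uniformly at random. Using the same $U$, seeds and coins, we define an ideal run that maintains a frontier $k$, initially $0$. Cells beyond $k$ are \emph{locked}. The ideal oracle sets the locked coordinates of $w$ to zero, omits the $\xi_0$ term, and otherwise answers as above. The frontier advances by one exactly when $m=k<M$, the call is $\delta$-accurate, and some seed in the batch has $\xi_{k+1}=1$.

At any time, the history of the ideal run is determined by the coins, the seeds and the unlocked columns of $U$. Given these, each locked column is uniform among at least $d-n'$ basis vectors. At most $4D^2/\iota^2$ coordinates of $\Phi(v)$ exceed $\iota$ in absolute value. Hence the probability that some locked coordinate does so, at some query or at the output, is at most
\[
\frac{4(\bar B+1)n'D^2}{\iota^2(d-n')}\le\frac1{16}
\]
for large $d$. The probability that some used seed has $\xi_0=1$ is also at most $1/16$. Outside these two events the real and ideal runs coincide, by induction on the calls. By \eqref{eq:last}, an $\epsilon$-stationary output then requires $k=M$.

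Reaching $k=M$ takes at least $M$ calls that are $\delta$-accurate. To count samples, scan the samples of each such call one at a time, until an advance occurs. Bits with index $k+1$ are not read before the frontier reaches $k$. So each scanned bit with that index is either unread or known to be zero, and each sample causes an advance with conditional probability at most $\pi_1$. The first $\lfloor M/(4\pi_1)\rfloor$ samples of $\delta$-accurate calls thus cause at most $M/4$ advances in expectation. By Markov's inequality, they cause $M$ advances with probability at most $1/4$.

Since $1/\pi_1\ge(1+\sigma^2/\delta^2)/2$, and by \eqref{eq:M}, alternative (a) or (b) holds with probability at least $1-\frac18-\frac14=\frac58$. By averaging, the same is true for some fixed $U$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
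Fix $\delta\in[C\epsilon,1]$. An algorithm with success probability $3/4$ meets alternative (b) of Theorem~\ref{thm:low} with probability at least $3/8$. It then pays at least $cN_\epsilon(\delta)\cost(h_b^{-1}(\delta),1+\sigma^2/\delta^2)$. Since $N_\epsilon\ge N_{C\epsilon}$, the lower bound follows.

For the upper bound, run Algorithm~\ref{alg:newton} if $p\ge2$. If $p=1$, the two profiles agree, and we run Algorithm~\ref{alg:prox} and use Theorem~\ref{thm:prox}. Round each tolerance down to a power of two. There are then $\cO(\ell)$ levels $\delta\in[c\epsilon,1]$. As long as all answers are correct, level $\delta$ receives at most $C\ell^3N_\epsilon(\delta)$ requests. Return $0$ if one of these counts would be exceeded, or if the algorithm ends without an output.

Answer each request by Lemma~\ref{lem:req} with $\eta=h_b^{-1}(\delta)$, dividing $\zeta$ equally among the at most $C\ell^4\Delta\epsilon^{-2}$ possible requests. The batch size is at most $C\Lambda(1+\sigma^2/\delta^2)$, where $\Lambda=\log(\Delta/(\zeta\epsilon^2))\ge c\ell$. Each level therefore costs at most $C\Lambda^4\sC(c\epsilon)$, and we sum over the levels.
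\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The function $N_\epsilon(\delta)\delta^{-2}$ is decreasing, and $N_\epsilon(\epsilon)=\Delta\epsilon^{-1-1/p}$. This gives the columns $\sum B_k$ and $\sum\eta_kB_k$.

For $\sum\eta_k$ we maximize $N_\epsilon(\delta)\delta^{-\gamma}$, using $N_\epsilon(1)=\Delta\epsilon^{-3/2-1/(2\bar p)}$. For $p\le3$ this is a single power of $\delta$ on $[\epsilon,1]$, so the maximum is at an endpoint. For $p\ge4$ there is one breakpoint, at $\delta=\epsilon^{2p/(3p-3)}$, where $N_\epsilon(\delta)=\Delta\epsilon^{-4/3}$. The three candidates give the three terms in the table.
\end{proof}

\section{Proofs of the nonsmooth regime}
\begin{proof}[Proof of Theorem~\ref{thm:prox}]
The optimality condition of the proximal map is $-g_k-d_k\in\partial r(x_k+d_k)$. It gives
\[
\ip{g_k,d_k}+r(x_k+d_k)-r(x_k)\le-\|d_k\|^2 .
\]
If $\|d_k\|>R$, then convexity of $r$, smoothness of $f$ and Lemma~\ref{lem:track} yield
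\[
\Psi(x_{k+1})-\Psi(x_k)\le-R\|d_k\|+\frac{R\epsilon}8+\frac{R^2}2\le-\frac{\epsilon^2}{16}.
\]
So the method stops after $K\le16\Delta/\epsilon^2$ steps. At that point $x_K\in\dom r$ and $\|\cG(x_K,\nabla f(x_K))\|\le\epsilon/2+\epsilon/8$. Since $KR\le8\Delta/\epsilon$, Lemma~\ref{lem:track} gives the counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxlow}]
We repeat the proof of Theorem~\ref{thm:low} with a simpler chain. With $z_0=1$, let
\[
F(z)=\sum_{i=1}^T\big[\psi(z_{i-1}-z_i)-2\psi(z_i)\big].
\]
Cell $0$ is empty and cell $i$ is $\{z_i\}$. Then $(\ast)$ holds with $n=1$ and $M=T$. The gradient is bounded, and $\|\nabla^{q+1}F\|\le C\varrho^{1-q}$. On $[0,1]^T$ we have $F(z)=\frac12-\sum_iz_{i-1}z_i-\frac12z_T^2$. So on this cube $F(0)-F(z)\le2T$ and $\partial F/\partial z_i\le-z_{i-1}$.

Define $\hat F$ as in Step~1, with $\lambda=1/4$. Let $\Pi$ be the projection onto $[0,1]^d$. For $v\in[0,1]^d$ we have $U^\top\Phi(v)\in[0,1]^T$, and we put $\hat\cG(v)=v-\Pi(v-\nabla\hat F(v))$. We claim that $\|\hat\cG(v)\|<1/4$ implies \eqref{eq:last}.

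Since $v-\Pi(v-\lambda v)=\lambda v$, we have $\|\hat\cG(v)\|\ge\lambda\|v\|-\sup\|\nabla F\|$. So $\|v\|\le D$. Let $z=U^\top v$, and suppose that $i$ is the first index with $z_i\le1/2$. The partial derivative of $\hat F$ in this coordinate is at most $-z_{i-1}+\lambda\le-1/4$. The corresponding coordinate of $\hat\cG(v)$ then has absolute value at least $1/4$, a contradiction.

In Step~2, take $s=e/\theta$ and $n=1$, with $\varrho$, $T$ and $f$ defined as before. Let $r$ be the indicator of $[0,s]^d$, which does not depend on $U$. Assumption~\ref{as:f} and the first inequality in \eqref{eq:M} hold by the same calculation, and now $M=T\ge c\Delta\epsilon^{-2}\delta^{1-1/p}$.

Let $x=sv\in\dom r$. Coordinate $j$ of $\cG(x,\nabla f(x))/\varepsilon$ is $\partial_j\hat F(v)$ clipped to the interval $(s/\varepsilon)[v_j-1,v_j]$. Since $s\ge\varepsilon$, we get $\|\cG(x,\nabla f(x))\|\ge\varepsilon\|\hat\cG(v)\|$. So $\epsilon$-stationarity again implies \eqref{eq:last}. Steps~3 and~4 are unchanged. The proof of Theorem~\ref{thm:main} then applies with Algorithm~\ref{alg:prox}.
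\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
The table row and all the lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:proxlow}, by evaluating \eqref{eq:C} at the endpoints.

For the upper bound, run Algorithm~\ref{alg:prox}, with $K\le16\Delta/\epsilon^2$. The batch sizes do not affect $\sum\eta_k$. The first case of \eqref{eq:track} costs $\cO(\Delta\epsilon^{-1-1/p-\gamma})$ in total, which settles $p=1$. For $p\ge2$, put $\gamma'=\gamma p/(p-1)$. The remaining requests cost
\[
\cO\Big(K\sum_{j<m}2^{(\gamma'-1)j}k_j^{2\gamma'}\Big).
\]
If $\gamma'<1$, the bound $k_j\le j+1$ shows that this is $\cO(K)$. If $\gamma'>1$, the bound $k_j\le m-j$ shows that it is $\cO(K2^{(\gamma'-1)m})=\cO(\Delta\epsilon^{-1-1/p-\gamma})$.
\end{proof}

\section{Proof for an unknown bias function}
\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $I=\lceil\log_2\sQ\rceil$, and $\epsilon_{(i)}=2^{-i}\bar\epsilon$ for $1\le i\le I$. The algorithm has two phases.

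\emph{Runs.} For each $i$, run the method from the proof of Theorem~\ref{thm:main} or~\ref{thm:proxlow}, with target $\epsilon_{(i)}$, failure probability $\zeta/2$ and budget $\sQ/(2I)$. Divide this budget equally among the tolerance levels. Within a level, divide it equally among the permitted number of requests. Each request uses its prescribed batch size and the largest $\eta$ that its share pays for. If even $\eta=1$ is too expensive, the run returns $0$. Let $x_i$ be the output.

\emph{Tests.} For each pair $j\le i$, make one request at $x_i$, with tolerance $\epsilon_{(j)}/2$, failure probability $\zeta/(2I^2)$ and share $\sQ/(2I^2)$. Choose $\eta$ by the same rule. The test $(i,j)$ is passed if it is affordable and its answer $g$ satisfies $\|\cG(x_i,g)\|\le2\epsilon_{(j)}$. Return $x_i$ for the largest $i$ that passes all its tests, or $0$ if there is none.

The total price is at most $\sQ$, and neither $h_b$ nor $\epsilon$ has been used.

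Now assume \eqref{eq:budget}. Then $\sQ\ge C\Delta\epsilon^{-5/3}$. Since $\epsilon\le\bar\epsilon\le\Delta$, there is an index $i^*\le I$ with $\epsilon/6<\epsilon_{(i^*)}\le\epsilon/3$, and $\log(\Delta/\epsilon^2)=\cO(\log\sQ)$. Put $\Lambda=\log(\sQ/\zeta)$. In run $i^*$, a request at level $\delta$ has a share of at least $c\sQ/(\Lambda^5N_\epsilon(\delta))$. With $\eta=h_b^{-1}(\delta)$, its price would be at most $C\Lambda\,\sC(c\epsilon)/N_\epsilon(\delta)$. For suitable constants in \eqref{eq:budget}, the request therefore uses $\eta\ge h_b^{-1}(\delta)$. The same holds for every test with $j\le i^*$, whose required price is at most $C\Lambda\,\sC(c\epsilon)$.

Hence, with probability at least $1-\zeta$, the point $x_{i^*}$ is $\epsilon_{(i^*)}$-stationary and every test $(i,j)$ with $j\le i^*$ has gradient error at most $\epsilon_{(j)}$. On this event $i^*$ passes all its tests. The returned index $i$ thus satisfies $i\ge i^*$ and passes test $(i,i^*)$. Therefore $\|\cG(x_i,\nabla f(x_i))\|\le3\epsilon_{(i^*)}\le\epsilon$.
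\end{proof}

\end{document}
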